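# Almost Optimal Fast Rates for Collaborative Learning with Kernel Affine Hull Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2024) aggregate locally trained Kernel Affine Hull Machines (KAHMs) into a global predictor and state that its risk exceeds its training loss by $O(N^{-1/2})$. We show that this statement fails, even under their two fitting assumptions. We then prove a replacement with a faster rate for the same predictor. Let $\widetilde L$ be the training loss when each sample is scored without the local model that was fitted to it. With probability at least $1-\delta$, the risk is at most
$$\widetilde L+2\sqrt{\widetilde L\Delta}+6\Delta,\qquad \Delta=e^{O(\sqrt{\log NQ})}\,\frac{\log(e/\delta)}{N},$$
where $Q$ is the number of clients. The bound holds for every distribution, every dimension and all local sample sizes. When $\widetilde L$ is small, the sample complexity is $\epsilon^{-1-o(1)}$ in place of the stated $\epsilon^{-2}$, and this exponent is optimal. The result follows from a Bernstein-type inequality for leave-one-block-out estimates that needs no stability assumption. It applies to any aggregation rule that uses little communication at inference time.

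## 1. Introduction

A federation can build a classifier without any joint optimisation. Each client fits one geometric model per class, and a query is answered by the model closest to it. Kumar et al. (2024) develop this scheme for KAHMs and report good empirical results. Their main theorem (Theorem 4 there) asserts that, with probability at least $1-\delta$, every member of their hypothesis space satisfies
$$\text{risk}\le\text{training loss}+\frac4{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{1}$$
Their approximation bound and sample complexity are deduced from (1). However, the kernel defining the hypothesis space is fitted to the training data, and a local model can memorise its samples.

### 1.1 Central Problem

We study three questions.

*Q1: Does the training loss control the risk of the global KAHM predictor?*

*Q2: Can the risk be certified from the training data, without refitting, at a rate close to $1/N$ for any number and size of clients?*

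*Q3: Which property of the aggregation rule makes such a certificate possible?*

### 1.2 The State of the Art

**Guarantees for KAHMs.** KAHMs were introduced by Kumar, Moser and Fischer (2024). Following the work that states (1), Kumar et al. (2025) give an operator-theoretic treatment of a related predictor, with bounds that are still of order $N^{-1/2}$. General bounds for data-dependent hypothesis spaces use additional conditions, such as stability of the space (Foster et al., 2019).

**Deleting one sample.** Rogers and Wagner (1978) and Devroye and Wagner (1979) analyse the leave-one-out error of local rules. Bax, Weng and Tian (2014) obtain dimension-free exponential bounds of width $O(\sqrt{(k+\log N)/N})$ for $k$-nearest neighbours. Maurer (2022) proves a variance bound for the Good–Turing estimator in metric spaces. Feldman et al. (2026) and Yi and You (2026) bound mean squared errors for general neighbourhood systems. In these works, each neighbour or neighbourhood is attached to a single data point. A KAHM depends on a whole block of samples.

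**Deleting one block.** Applying a hold-out bound to each client and summing leaves a remainder of order $Q/N$. Treating each client as a single observation leaves at best $1/Q$. For $\sqrt N$ clients with $\sqrt N$ samples each, both are $N^{-1/2}$. Progressive validation (Blum, Kalai and Langford, 1999) and the martingale estimator of Maurer (2022) do admit fast rates. They score each sample against its predecessors only, and so measure the loss of smaller models.

**Remark 1 (Research Gap).** We know of no bound in terms of the leave-one-client-out loss whose remainder is $o(N^{-1/2})$ at zero loss, uniformly in the number and size of the clients.

### 1.3 Contributions

**A general inequality.** Theorem 1 gives a two-sided Bernstein-type bound for block-deleted losses that are mixtures of combinatorial rectangles. This answers Q3.

**Fast rates for KAHMs.** Theorem 2 replaces (1) for the same hypothesis space and sampling model. Corollary 1 gives the rate $N^{-1+o(1)}$, and Theorem 4 treats the multi-class classifier. This answers Q2.

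**Limits.** Theorem 3 shows that (1) is false, so its empirical term has to be changed. It also shows that no rate faster than $1/N$ is possible. This answers Q1 in the negative.

### 1.4 Proposed Approach, Novelty, and Significance

**Step 1: Condition on failure.** If the bound fails with probability at least $e^{-D}$, the conditioned data law is within relative entropy $D$ of a product law.

**Step 2: Restore approximate independence.** A limited amount of side information makes the conditioned law resemble a product law on all rectangles.

**Step 3: Reveal half of the clients repeatedly.** In each round, either an error event is already reasonably likely, or one half of the clients is very likely to rule it out.

**Step 4: Apply a martingale bound.** A reasonably likely event has an unbiased predictable estimate with small relative variance.

**Remark 2 (Novelty).** Step 1 follows Marton (1986). Step 2 is an entropy-increment regularity argument in the tradition of Frieze and Kannan (1999) and Tao (2006), and is related to the density-restoring partitions of Göös, Pitassi and Watson (2020). In Step 4, averaging over orders goes back to Hoeffding (1963), and Bax et al. (2014) apply it to signed hold-out corrections. The new ingredient is Step 3, with one entropy budget shared by all rounds. It gives relative control of events of probability $1/N$ from regularity at the much coarser precision $e^{-O(\sqrt{\log N})}$.

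### 1.5 Structure of the Paper

Section 2 fixes the setting. Section 3 states the general inequality, Section 4 applies it to KAHMs, and Section 5 concludes. The proofs are in the appendices.

## 2. Mathematical Prerequisites and Notations

### 2.1 Notation

We write $[B]=\{1,\dots,B\}$ and use $\mathrm{KL}$ for relative entropy. Logarithms are natural unless a base is shown. All spaces are standard Borel, all maps are measurable, and $N\ge2$.

### 2.2 Distributed Data Setting

The dataset $\mathcal D$ consists of $N$ independent copies $x^i=(y^i,z^i,q^i)$ of
$$x=(y,z,q)\in\mathbb R^p\times\{0,1\}^C\times[Q].$$
Here $y$ is the input, $z$ the label vector and $q$ the client. The law $\mathbb P$ of $x$ is arbitrary, so the clients may be heterogeneous.

### 2.3 Local and Global KAHMs

Let $\mathbf Y$ have rows $y^1,\dots,y^s$, and let the rows of $\mathbf P$ be its $n$ leading principal directions. The value of $n$ starts at $\min(20,p,s-1)$ and is lowered until each retained component has range at least $10^{-3}$. Let $\boldsymbol\Sigma$ be the sample covariance of the points $\mathbf Py^j$, and put
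$$k(y,y')=\exp\Big(-\tfrac1{2n}(\mathbf Py-\mathbf Py')^T\boldsymbol\Sigma^{-1}(\mathbf Py-\mathbf Py')\Big).$$
With $\mathbf K=[k(y^i,y^j)]_{i,j}$, the KAHM is
$$\mathcal A_{\mathbf Y}(y)=\frac{\sum_jh_j(y)y^j}{\sum_jh_j(y)},\qquad h(y)=(\mathbf K+\lambda\mathbf I)^{-1}[k(y,y^j)]_{j\le s}.$$
The regularisation parameter prescribed by Kumar et al. (2024) satisfies $\lambda\ge2\|\mathbf Y\|_F^2/(ps)$. We need no other property of it.

Let $\mathbf Y^{c,q}$ hold the class-$c$ samples of client $q$. Define the local score
$$g_{c,q}(y)=\exp\big(-\|y-\mathcal A_{\mathbf Y^{c,q}}(y)\|/p\big),$$
with value $0$ where the KAHM is undefined. The global predictor is $f_c^*=\max_qg_{c,q}$.

The hypothesis space $\mathcal M_{\mathcal D,c}$ in (1) is the convex hull of the functions $f_c^*(y^i)f_c^*(\cdot)$, $i\in[N]$. Every hypothesis therefore has the form $af_c^*$ with $a\in[0,1]$. Its risk, for a fresh sample and fixed $\mathcal D$, is
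$$L(a)=\mathbb E_x\big(z_c-af_c^*(y)\big)^2.$$

## 3. Theory for Block-Deleted Losses

### 3.1 Rectangular Losses

Partition the sample space into cells $\mathcal X_1,\dots,\mathcal X_B$, where $B\ge2$. Let $b(x)$ be the cell of $x$, let $X_b$ be the list of samples in cell $b$, and put $X=(X_1,\dots,X_B)$.

A *rectangle* is a set $R=R_1\times\dots\times R_B$ of values of $X$. For $G\subseteq[B]$, we write $R^G=\{X:X_j\in R_j\text{ for all }j\in G\}$.

**Definition 1 (Deleted Loss of Size $M$).** A function $\ell(x,X)\in[0,1]$ is a deleted loss of size $M\ge1$ if
$$\ell(x,X)=\int\mathbb 1\{X\in R(x,\omega)\}\,\rho(d\omega),$$
where $\rho$ is a measure of total mass at most $M$, and each $R(x,\omega)$ is a rectangle that places no constraint on $X_{b(x)}$.

**Remark 3 (Communication).** Suppose that, given $x$, the cells other than $b(x)$ compute the loss by a deterministic protocol that writes at most $\beta$ bits on a common board. Each transcript corresponds to a rectangle (Kushilevitz and Nisan, 1997). Writing the output $v$ as $\int_0^1\mathbb 1\{u<v\}\,du$ shows that the loss has size $2^\beta$. The local computations are unrestricted.

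### 3.2 Two Lemmas for Poisson Samples

In this subsection, $\mu=N\mathbb P$, and the $X_b$ are independent Poisson samples with intensities $\mu|_{\mathcal X_b}$. Their joint law is $P$. For a law $\nu$ of $X$, we write $\nu^H$ for the law of $X_H=(X_j)_{j\in H}$.

Let $H\subseteq[B]$ be ordered. Call $w(x,X_H)$ *predictable* if it vanishes when $b(x)\notin H$, and otherwise depends on $X_H$ only through the cells preceding $b(x)$.

**Lemma 1 (Predictable Functions).** If $w$ is predictable and $|w|\le1$, then every law $\nu'$ of $X_H$ with $\mathrm{KL}(\nu'\|P^H)<\infty$ satisfies
$$\Big|\mathbb E_{\nu'}\Big[\sum_{x\in X_H}w-\int w\,d\mu\Big]\Big|\le\mathrm{KL}(\nu'\|P^H)+\mathbb E_{\nu'}\int w^2d\mu.$$

*Proof.* See Appendix A.

For the next lemma, let $P(A)\ge e^{-D}$ and $X\sim\nu=P(\cdot\mid A)$. Independently of $X$, generate $[B]=H_0\supseteq\dots\supseteq H_m$ by removing a uniformly random subset $G_i$ from $H_i$ at each step.

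**Lemma 2 (Regularity with a Shared Budget).** For every $\theta>0$ there are $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ with
$$\sigma\big(H_0,\dots,H_i,X_{[B]\setminus H_i}\big)\subseteq\mathcal F_i\subseteq\sigma(H_0,\dots,H_i,X),$$
and $\mathcal F_i$-measurable product laws $P_i$, with the following properties. Write $\nu_i$ for the conditional law of $X$ given $\mathcal F_i$.

(a) For $j\notin H_i$, the $j$th factor of $P_i$ is the point mass at $X_j$.

(b) Almost surely, $\big|\sqrt{\nu_i(R)}-\sqrt{P_i(R)}\big|\le\sqrt\theta$ for every rectangle $R$.

(c) $\mathbb E\,\mathrm{KL}(\nu_i^{H_i}\|P^{H_i})\le D':=D\big(1+\theta^{-1}\log(B+1)\big)$.

*Proof.* See Appendix B.

It is essential that the bound in (c) does not grow with $i$.

### 3.3 Generalisation Error Bound

We return to $N$ independent samples. Put $m=\big\lceil\sqrt{\log_2(MN)}\big\rceil$ and
$$\Delta(M,B,\delta)=(m+1)\,2^{8m+13}\log(B+1)\,\frac{\log(6N^2/\delta)}N.$$

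**Theorem 1 (Bernstein Bound for Deleted Losses).** Let $\ell$ be a deleted loss of size $M$, let $\delta\in(0,1)$, and put
$$\widetilde L=\frac1N\sum_{i=1}^N\ell(x^i,X),\qquad\overline L=\mathbb E_x\,\ell(x,X),\qquad\Delta=\Delta(M,B,\delta).$$
With probability at least $1-\delta$,
$$|\overline L-\widetilde L|\le2\sqrt{\overline L\Delta}+\Delta.\tag2$$
Moreover, (2) implies
$$\overline L\le\widetilde L+2\sqrt{\widetilde L\Delta}+6\Delta.\tag3$$

*Proof.* See Appendix C.

## 4. KAHM-Based Collaborative Learning

### 4.1 The Cross-Client Loss

Fix a class $c$. Let $f_c^{-q}=\max_{j\ne q}g_{c,j}$, where an empty maximum is $0$.

**Definition 2 (Cross-Client Loss).** For $a\in[0,1]$, put
$$\ell_a(y,z,q)=z_c\big(1-af_c^{-q}(y)\big)^2+(1-z_c)\big(af_c^*(y)\big)^2.$$
Let $\widetilde L(a)$ be its average over $\mathcal D$, and let $\overline L(a)=\mathbb E_x\ell_a(x)$.

This differs from the training loss only in that a class-$c$ sample is not scored by the KAHM fitted to it. No model is refitted and no data are withheld from training. Since $0\le f_c^{-q}\le f_c^*\le1$, we have $L(a)\le\overline L(a)$.

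### 4.2 Theoretical Guarantees

**Theorem 2 (Fast Rate for the KAHM Hypothesis Space).** Let $\mathbb P$ be arbitrary, let $\delta\in(0,1)$, and put $\Delta=\Delta(Q,Q+1,\delta/3)$. With probability at least $1-\delta$, simultaneously for all $a\in[0,1]$,
$$L(a)\le\widetilde L(a)+2\sqrt{\widetilde L(a)\Delta}+6\Delta\tag4$$
and
$$|\overline L(a)-\widetilde L(a)|\le2\sqrt{\overline L(a)\Delta}+\Delta.\tag5$$
Separately, with probability at least $1-\delta$, for all $a\in[0,1]$,
$$L(a)\le\widetilde L(a)+2\sqrt{\frac{\log(9\sqrt N/\delta)}N}.\tag6$$

*Proof.* See Appendix D.

If $Q$ is at most polynomial in $N$, then $\Delta=N^{-1+o(1)}\log(e/\delta)$. The proof uses only that $g_{c,q}$ takes values in $[0,1]$ and is computed from $\mathbf Y^{c,q}$. It therefore also covers the clustered KAHMs that Kumar et al. (2024) use for large local datasets.

The next assumption is a cross-client form of their Assumptions 1 and 2, with an explicit tolerance. It can be checked on the data.

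**Assumption 1.** Every training sample with $z_c^i=1$ has $f_c^{-q^i}(y^i)\ge1-\tau$. Every other training sample has $f_c^*(y^i)\le\tau$.

**Corollary 1 (Approximation Error and Sample Complexity).** Outside an event of probability $\delta$, Assumption 1 implies
$$\mathbb E_y\big|f_c^*(y)-\mathbb P(z_c=1\mid y)\big|^2\le L(1)\le2\tau^2+7\Delta.$$
For fixed $\delta$, $Q\le N$ and $\tau^2\le\epsilon/4$, the right side is at most $\epsilon$ once $N\ge\epsilon^{-1}e^{O(\sqrt{\log(1/\epsilon)})}$.

*Proof.* The two sides of the first inequality differ by $\mathbb E\operatorname{Var}(z_c\mid y)\ge0$. For the second, use $\widetilde L(1)\le\tau^2$ and $2\tau\sqrt\Delta\le\tau^2+\Delta$ in (4). The sample size follows by solving $7\Delta\le\epsilon/2$. ∎

**Remark 4 (Tightness of the Certificate).** Suppose that $y$ is independent of $q$ given $z_c=1$, as under label skew. For each $y$, there is at most one client whose deletion changes $f_c^*(y)$. Hence
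$$0\le\overline L(a)-L(a)\le\max_j\mathbb P(q=j,\,z_c=1),$$
and (5) estimates the true risk from both sides. If the clients occupy well-separated regions, (4) remains valid but $\widetilde L$ can be large.

**Remark 5 (Constants).** The gain in (4) is asymptotic. With the constants proved here, $\Delta$ falls below $N^{-1/2}$ only at sample sizes far beyond practical ones. Inequality (6) is the one to evaluate numerically.

### 4.3 Limits of Possible Guarantees

**Theorem 3 (Failure of (1) and Optimality of the Exponent).** Let $N$ be large, $Q=\lceil N^{9/10}\rceil$, $p=N^3$, $C=2$ and $c=1$. For each statement below there is a distribution, with $z$ a function of $y$ and with identically distributed clients, for which it holds.

(i) With probability $1-o(1)$, we have $|z_1^i-f_1^*(y^i)|\le1/N$ for every $i$, but $L(a)\ge\frac12N^{-1/5}$ for every $a\in[0,1]$.

(ii) Given $\delta\in[e^{-N},1/4]$, with probability at least $\delta$, Assumption 1 holds with $\tau=1/N$, but $L(1)\ge\log(1/\delta)/(8N)$.

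*Proof.* See Appendix E.

In (i), take $a=f_1^*(y^i)$ for a class-1 sample $y^i$. The hypothesis $af_1^*$ belongs to $\mathcal M_{\mathcal D,1}$ and has training loss at most $4/N^2$, which contradicts (1). Both fitting assumptions of Kumar et al. (2024) hold to within $1/N$, so their Theorems 6 and 7 fail as well. The gap is in their Appendix E, where $\mathcal M_{\mathcal D,c}$ is held fixed while samples of $\mathcal D$ are replaced.

### 4.4 Classification in the Federated Setting

Suppose that each sample has exactly one class and $C\ge2$. The global classifier is $\widehat{\mathcal C}(y)=\arg\max_cf_c^*(y)$. For a sample $x=(y,z,q)$ of class $c$, define the cross-client margin
$$t(x)=f_c^{-q}(y)-\max_{c'\ne c}f_{c'}^*(y).$$
Let $\varphi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$ and $\widetilde L_\gamma=\frac1N\sum_i\varphi_\gamma(t(x^i))$.

**Theorem 4 (Error of the Global Classifier).** Fix $\gamma\in(0,1]$ and put $\Delta=\Delta(3CQ/\gamma,\,CQ,\,\delta)$. With probability at least $1-\delta$, the error probability of $\widehat{\mathcal C}$ is at most
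$$\widetilde L_\gamma+2\sqrt{\widetilde L_\gamma\Delta}+6\Delta.$$

*Proof.* See Appendix F.

Here $\Delta=N^{-1+o(1)}\log(e/\delta)$ even when $C$, $Q$ and $1/\gamma$ all grow polynomially in $N$.

## 5. Conclusion

The training loss of the global KAHM does not certify its risk at the rate stated in (1). The cross-client loss does certify it, with remainder $N^{-1+o(1)}$ at zero loss, and the exponent cannot be improved. The argument uses only the rectangular structure of the aggregation rule, so it applies to arbitrary local models. We have not determined whether the factor $e^{O(\sqrt{\log NQ})}$ can be reduced to a polylogarithm.

## Appendix A. Proof of Lemma 1

For deterministic bounded $v$, a Poisson sample satisfies
$$\mathbb E\exp\sum_{x\in X_b}v(x)=\exp\int_{\mathcal X_b}(e^v-1)\,d\mu.$$
Put $Z=\sum_{x\in X_H}w-\int(e^w-1)\,d\mu$. Integrating out the cells from last to first gives $\mathbb E_Pe^Z=1$. The Donsker–Varadhan inequality
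$$\mathbb E_{\nu'}Z\le\mathrm{KL}(\nu'\|P^H)+\log\mathbb E_Pe^Z,$$
together with $e^w-1-w\le w^2$ for $|w|\le1$, proves one direction. Replacing $w$ by $-w$ proves the other. ∎

## Appendix B. Proof of Lemma 2

**The procedure.** An observer learns about $X$ through two kinds of steps.

- A *question* about a rectangle $R$ returns the least $j$ with $X_j\notin R_j$, or reports that $X\in R$. There are at most $B+1$ answers, and each answer describes a rectangle.
- A *halving* reveals the next set $G_i$ and the coordinates $X_{G_i}$.

Each step is chosen from the preceding history. Given the revealed sets, the values of $X$ consistent with a history therefore form a rectangle. If $X$ had law $P$, its conditional law would be a product law $P'$: the revealed coordinates are fixed, and each hidden coordinate is conditioned on its side of that rectangle. By Bayes' rule, the conditional law under $\nu$ is $\nu'=P'(\cdot\mid A)$.

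Fix a countable generating algebra on each coordinate space, and enumerate the rectangles with sides in these algebras. In round $i=0,\dots,m$, the observer repeatedly asks about the first listed rectangle for which
$$\big|\sqrt{\nu'(R)}-\sqrt{P'(R)}\big|>\sqrt\theta.\tag7$$
When none remains, let $\mathcal F_i$ be the history and put $P_i=P'$. If $i<m$, a halving follows.

**The number of questions.** The potential $\Phi=-\log P'(A)$ is nonnegative and initially at most $D$. In any step, the law of the new observation under $\nu'$ has density $P'_{\rm new}(A)/P'(A)$ with respect to its law under $P'$. The expected decrease of $\Phi$ therefore equals the relative entropy between these two laws, and is nonnegative.

For a question, the answer determines whether $X\in R$. By data processing, the bound $\mathrm{KL}(\alpha\|\beta)\ge\sum_k(\sqrt{\alpha_k}-\sqrt{\beta_k})^2$ and (7), the expected decrease is at least $\theta$. Hence the total number $\mathcal N$ of questions in all rounds satisfies
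$$\mathbb E\mathcal N\le D/\theta.$$

In particular, every round ends almost surely. Property (a) holds by construction. Property (b) holds for the listed rectangles. It extends to all rectangles by approximating each side under the sum of the corresponding marginals of $\nu_i$ and $P_i$.

**The relative entropy.** Let $H$ be the current set of hidden cells, and put $\Theta=\mathrm{KL}(\nu'^H\|P^H)$. Initially $\Theta\le D$. A halving does not increase $\Theta$ in conditional expectation, by the chain rule and because $P$ is a product.

Given the history, the answer to a question is a function of $X_H$. A question therefore increases $\Theta$ in conditional expectation by the entropy of the answer, which is at most $\log(B+1)$. Optional stopping at bounded times and Fatou's lemma show that, at the end of any round,
$$\mathbb E\Theta\le D+\log(B+1)\,\mathbb E\mathcal N\le D'.$$
This is (c). ∎

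## Appendix C. Proof of Theorem 1

We first work in the Poisson model. Put
$$S=\sum_{x\in X}\ell(x,X),\qquad T=\int\ell(x,X)\,\mu(dx),\qquad\Lambda=(m+1)2^{8m+13}\log(B+1).$$
Let $D\ge1$ and $\eta\in(0,1]$. We show that, for every event $A$ with $P(A)\ge e^{-D}$, the law $\nu=P(\cdot\mid A)$ satisfies
$$|\mathbb E_\nu S-\mathbb E_\nu T|\le\eta\,\mathbb E_\nu T+\Lambda D/\eta.\tag8$$
Apply Lemma 2 with $\theta=4^{-m-2}$. Below, $\mathbb E$ averages over $X\sim\nu$ and all auxiliary randomness.

**Step 1: Weights.** Fix $(x,\omega)$, and write $R=R(x,\omega)$ and $b=b(x)$. We define nonnegative $\mathcal F_i$-measurable weights $W_i$ and $V_i$, starting from $W_0=1$. They will satisfy
$$W_i>0\ \Longrightarrow\ b\in H_i\ \text{ and }\ X_j\in R_j\text{ for all }j\notin H_i.\tag9$$

Let $i<m$. If $W_i=0$ or $\nu_i(R)\ge\theta$, put $V_i=W_i$ and $W_{i+1}=0$.

Otherwise put $V_i=0$. In this case Lemma 2(b) gives $P_i(R)\le4\theta$. Call $G\subseteq H_i$ *good* if $b\notin G$ and $P_i(R^G)\le2\sqrt\theta$. If $G$ and $G'$ partition $H_i\setminus\{b\}$, then (9) and the product structure give
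$$P_i(R^G)\,P_i(R^{G'})=P_i(R)\le4\theta.$$
At least one of $G,G'$ is therefore good. So the fraction $\kappa$ of subsets of $H_i$ that are good is at least $1/4$. Put
$$W_{i+1}=\kappa^{-1}W_i\,\mathbb 1\{G_i\text{ is good}\}\,\mathbb 1\{X\in R^{G_i}\}.$$
This preserves (9), and $V_i\le W_i\le4^i$.

Given $(X,\mathcal F_i)$, the set $G_i$ is uniform. Hence
$$\mathbb E[W_{i+1}\mathbb 1_R(X)\mid X,\mathcal F_i]=(W_i-V_i)\mathbb 1_R(X),$$
and telescoping gives
$$\mathbb E\Big[\Big(\sum_{i<m}V_i+W_m\Big)\mathbb 1_R(X)\,\Big|\,X\Big]=\mathbb 1_R(X).\tag{10}$$
This is a finite average over the sets $H_i$. For almost every $X$ it holds for all $(x,\omega)$ simultaneously, so it may also be used at sample points $x\in X$.

For good $G$, Lemma 2(b) and $\theta\le1/64$ give
$$\nu_i(R^G)\le\big(\sqrt2\,\theta^{1/4}+\theta^{1/2}\big)^2\le4\sqrt\theta=2^{-m}.$$
Thus $\mathbb E[W_{i+1}\mid\mathcal F_i]\le2^{-m}W_i$. For each fixed $(x,\omega)$ it follows that
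$$\mathbb EW_m\le2^{-m^2}\le\frac1{MN}.\tag{11}$$

**Step 2: Decomposition of the loss.** For $i<m$, define
$$\ell_i(x)=\int V_i\mathbb 1_R(X)\,d\rho,\qquad v_i(x)=\int V_i\,d\rho.$$
Also put $\ell_m(x)=\int W_m\mathbb 1_R(X)\,d\rho$. By (10),
$$\mathbb ES-\mathbb ET=\sum_{i=0}^me_i,\qquad e_i=\mathbb E\Big[\sum_{x\in X}\ell_i(x)-\int\ell_i\,d\mu\Big].$$

By construction, $V_i\le V_i\,\nu_i(R)/\theta$. Moreover $\int\nu_i(R)\,d\rho=\int\ell(x,X')\,\nu_i(dX')\le1$. Therefore
$$v_i(x)\le4^m/\theta\quad\text{for all }x.\tag{12}$$
For fixed $x$, the same inequality gives $\mathbb Ev_i(x)\le\mathbb E\ell_i(x)/\theta$. Together with (10), this yields
$$\sum_{i<m}\mathbb E\int v_i\,d\mu\le\mathbb ET/\theta.\tag{13}$$

**Step 3: The terms with $i<m$.** Draw an independent uniform order $\pi$ of the cells. Let $J_i(x,\omega)$ be the number of cells $j\in H_i$ that precede $b$ and satisfy $X_j\notin R_j$.

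Suppose that exactly $k$ cells of $H_i$ satisfy $X_j\notin R_j$. The cell $b$ is not among them, so $J_i$ is uniform on $\{0,\dots,k\}$. Consequently,
$$\mathbb E_\pi\big[\mathbb 1\{J_i=0\}-\mathbb 1\{J_i=1\}\big]=\mathbb 1\{k=0\}.\tag{14}$$
When $V_i>0$, the right side equals $\mathbb 1_R(X)$ by (9). Hence
$$w_i(x)=\int V_i\big(\mathbb 1\{J_i=0\}-\mathbb 1\{J_i=1\}\big)\,d\rho$$
satisfies $\mathbb E_\pi w_i=\ell_i$ and $|w_i|\le v_i$.

Once $\mathcal F_i$ and $\pi$ are fixed, $w_i$ is predictable on $H_i$, and $X_{H_i}$ has law $\nu_i^{H_i}$. Put $t=\eta\theta^24^{-m}$, so that $|tw_i|\le1$ by (12). Apply Lemma 1 conditionally to $tw_i$ and average. Lemma 2(c) and (12) give
$$|e_i|\le\frac{D'}t+\frac{t\,4^m}\theta\,\mathbb E\int v_i\,d\mu.$$
Summing and using (13), we obtain
$$\sum_{i<m}|e_i|\le\frac{mD'}t+\eta\,\mathbb ET.\tag{15}$$

**Step 4: The last term.** Put $u(x)=\min\{4^m,\int W_m\,d\rho\}$. Since $W_m\le4^m$ and $\ell\le1$, we have $0\le\ell_m\le u$. By (11), $\mathbb E\int u\,d\mu\le1$.

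The function $u$ is $\mathcal F_m$-measurable and vanishes on the cells outside $H_m$. Lemma 1, applied conditionally to $4^{-m}u$, gives
$$\mathbb E\sum_{x\in X}u(x)\le4^mD'+2\,\mathbb E\int u\,d\mu\le4^mD'+2.$$
Thus $|e_m|\le4^mD'+2\le D'/t$. Since $D'\le2D\log(B+1)/\theta$,
$$\frac{(m+1)D'}t\le\frac{2(m+1)4^m\theta^{-3}\log(B+1)\,D}\eta=\frac{\Lambda D}\eta.$$
Together with (15), this proves (8).

**Step 5: Tail bound for $N$ samples.** Take $A=\{T-S>\eta T+\Lambda D/\eta\}$. If $P(A)\ge e^{-D}$, averaging over $A$ contradicts (8). The same argument applies to $S-T$. Hence
$$P\big(|S-T|>\eta T+\Lambda D/\eta\big)\le2e^{-D}.$$

Take a union bound over $\eta=1/k$, $k\in[N]$, and condition on the total Poisson count being $N$. This produces the model with $N$ independent samples. By Stirling's bound, the conditioning event has probability at least $1/(e\sqrt N)$. With $D=\log(6N^2/\delta)$, the failure probability is at most $2eN^{3/2}e^{-D}\le\delta$.

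Outside the failure event,
$$|\overline L-\widetilde L|\le\overline L/k+k\Delta\qquad\text{for all }k\in[N].$$
Choose $k=\max\{1,\lceil(\overline L/\Delta)^{1/2}\rceil\}$, which is at most $N$ because $\Delta\ge1/N$. This gives (2).

Finally, (2) implies $\big(\sqrt{\overline L}-\sqrt\Delta\big)^2\le\widetilde L+2\Delta$. Hence
$$\overline L\le\widetilde L+3\Delta+2\sqrt{\widetilde L\Delta+2\Delta^2},$$
and (3) follows because $3+2\sqrt2<6$. ∎

## Appendix D. Proof of Theorem 2

Use $Q+1$ cells. Cell $j\le Q$ is $\{z_c=1,\ q=j\}$, and cell $Q+1$ is $\{z_c=0\}$. Then $g_j=g_{c,j}(y)$ depends on the data only through $X_j$. Put
$$F=\max\{g_j:j\le Q,\ j\ne b(x)\}.$$
Then
$$\ell_a=(z_c-aF)^2=(1-a)^2z_c+2a(1-a)\,z_c(1-F)+a^2(z_c-F)^2.\tag{16}$$
This is a convex combination of three losses that do not depend on $a$.

On $\{z_c=1\}$, the three losses are
$$(1-F)^k=\int_0^1\prod_{j\le Q,\ j\ne q}\mathbb 1\{(1-g_j)^k>u\}\,du,\qquad k=0,1,2.\tag{17}$$
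On $\{z_c=0\}$, the first two vanish, and the third is
$$F^2=\sum_{j\le Q}\int_0^1\mathbb 1\{g_j^2>u\}\prod_{j'<j}\mathbb 1\{g_{j'}^2\le u\}\,du.$$
Each is therefore a deleted loss of size $Q$, indexed by $[Q]\times[0,1]$, with empty rectangles at unused indices.

Apply Theorem 1 to each loss with failure probability $\delta/3$. By concavity of the square root, (2) passes to convex combinations. This proves (5). Inequality (4) follows from (3) and $L(a)\le\overline L(a)$.

For (6), consider one of the three losses in the Poisson model. Order cells $1,\dots,Q$ uniformly at random and place cell $Q+1$ last. On the last cell, let $w$ be the loss itself. On the others, put
$$w=\int_0^1\big(\mathbb 1\{J=0\}-\mathbb 1\{J=1\}\big)\,du,$$
where $J$ counts the preceding cells whose factor in (17) vanishes. Then $w$ is predictable and $|w|\le1$. By (14), its average over orders is the loss.

Let $D=\log(9\sqrt N/\delta)$. We may assume $D\le N$, since (6) is trivial otherwise. For $\nu=P(\cdot\mid A)$ with $P(A)\ge e^{-D}$, Lemma 1 applied to $\sqrt{D/N}\,w$ gives $\mathbb E_\nu(T-S)\le2\sqrt{ND}$. As in Step 5 of Appendix C,
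$$P\big(T-S>2\sqrt{ND}\big)\le e^{-D}.$$
Conditioning on the total count and taking a union bound over the three losses gives failure probability at most $3e\sqrt Ne^{-D}\le\delta$. Now (16) and $L\le\overline L$ give (6). ∎

## Appendix E. Proof of Theorem 3

**The distribution.** Put $r=pN$, let $e_1,\dots,e_p$ be the standard basis, and let $\varepsilon\le1/4$. The client is uniform on $[Q]$ and independent of $(y,z)$.

- With probability $1/2$, the class is 2 and $y$ is uniform on $\{0,e_1\}$.
- With probability $1/2-\varepsilon$, the class is 1 and $y$ is uniform on the two *bulk points* $re_2$ and $re_2+e_1$.
- With probability $\varepsilon$, the class is 1 and $y$ is an *outlier* $re_2+re_k$, with $k$ uniform on $\{3,\dots,p\}$.

Call $\mathcal D$ *regular* if all its outliers are distinct, and every client has at most nine outliers and at least $N^{1/10}/10$ copies of each bulk point.

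**Fit on a regular dataset.** Consider a client with class-1 samples $y^1,\dots,y^s$. Their differences span a coordinate subspace of dimension $d\le10$. A unit vector in this subspace has a coordinate of absolute value at least $10^{-1/2}$, so the data have range at least $10^{-1/2}$ along it. Orthogonal directions have range zero. Hence $n=d$, and the rows of $\mathbf P$ span this subspace.

Let $y^i=re_2+re_k$ be an outlier. The linear function $y\mapsto y_k/r$ factors through $\mathbf P$. It equals $1$ at $y^i$ and $0$ at the other samples, so its sample variance is at most $1/s$. By Cauchy–Schwarz, for $j\ne i$,
$$(\mathbf Py^i-\mathbf Py^j)^T\boldsymbol\Sigma^{-1}(\mathbf Py^i-\mathbf Py^j)\ge s,\qquad\text{so}\qquad k(y^i,y^j)\le e^{-s/20}.$$
Distances between bulk points are at most $1$, and all distances are at most $2r$. Every sample $y^i$ of the client therefore satisfies
$$\sum_jk(y^i,y^j)\|y^i-y^j\|\le N+2rNe^{-s/20}.$$

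Each sample has norm at least $r$, so $\lambda\ge2r^2/p=2pN^2$. Write $\mathbf k=[k(y^i,y^j)]_j$. Since $\mathbf K$ is positive semidefinite with $\|\mathbf K\|_2\le s$,
$$\|\lambda h(y^i)-\mathbf k\|_1=\|\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}\mathbf k\|_1\le\frac{s^2}\lambda\le\frac1{2p}.$$
In particular, $\sum_j\lambda h_j(y^i)\ge1/2$. For large $N$, it follows that
$$\frac{\|y^i-\mathcal A_{\mathbf Y}(y^i)\|}p\le\frac2p\Big(N+2rNe^{-s/20}+\frac rp\Big)=\frac4{N^2}+4N^2e^{-s/20}\le\frac1N.$$
Thus every client gives its own class-1 samples, including both bulk points, a score of at least $1-1/N$.

All class-1 affine hulls have second coordinate $r$, so $f_1^*\le e^{-N}$ on class 2. If the outlier $re_2+re_k$ is absent from $\mathcal D$, all these hulls have $k$th coordinate $0$, so $f_1^*\le e^{-N}$ at that outlier too. Hence, for every $a\in[0,1]$,
$$L(a)\ge\varepsilon\Big(1-\frac N{p-2}\Big)(1-e^{-N})^2\ge\frac\varepsilon2.$$

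**Part (i).** Take $\varepsilon=N^{-1/5}$. Some client has at least ten outliers with probability at most $Q(N\varepsilon/Q)^{10}\le N^{-1/10}$. Two outliers coincide with probability at most $N^2/(p-2)$. Each bulk count has mean at least $N/(8Q)$, so Chernoff's bound and a union bound give the remaining condition with probability $1-o(1)$. Thus $\mathcal D$ is regular with probability $1-o(1)$.

**Part (ii).** Take $\varepsilon=\log(1/\delta)/(4N)$. There are no outliers with probability
$$(1-\varepsilon)^N\ge e^{-2\varepsilon N}=\sqrt\delta\ge2\delta.$$
Conditionally on this event, the samples are independent and each bulk point has probability at least $1/8$. For large $N$, the dataset is then regular with conditional probability at least $1/2$. Every client fits both bulk points, so Assumption 1 holds with $\tau=1/N$, while $L(1)\ge\varepsilon/2$. ∎

## Appendix F. Proof of Theorem 4

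Use the $CQ$ cells $(c,q)$ in a fixed order. For $u\in[0,1)$, define the *level* of a score $v\in[0,1]$ as $\lfloor v/\gamma+u\rfloor$. There are at most $3/\gamma$ possible levels, and
$$\varphi_\gamma(v-v')=\int_0^1\mathbb 1\big\{\lfloor v/\gamma+u\rfloor\le\lfloor v'/\gamma+u\rfloor\big\}\,du.$$

Take $v=f_c^{-q}(y)$ and $v'=\max_{c'\ne c}f_{c'}^*(y)$. Split the event in the integral according to the level $k$ of $v'$ and the first cell $j$ of a rival class that attains it. Each part requires that:

- cell $j$ has level $k$;
- earlier cells of rival classes have level below $k$;
- all remaining cells other than $(c,q)$ have level at most $k$.

This is a rectangle with no constraint on the cell $(c,q)$. Hence $\varphi_\gamma(t(x))$ is a deleted loss of size $3CQ/\gamma$.

If $x$ is misclassified, then $f_c^{-q}(y)\le f_c^*(y)\le v'$, so this loss equals $1$. The result follows from (3). ∎
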